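\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\divg}{\operatorname{div}}

\title{A Short Proof of the Sun--Zhou--Yau Well-posedness Theorem\\
for Filtering Equations in Weighted Sobolev Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust Duncan--Mortensen--Zakai (DMZ) equation describes a nonlinear filter
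one observation path at a time. Sun, Zhou and Yau showed that it is well-posed
for initial data in an exponentially weighted $L^2$ space, provided that the
coefficients satisfy polynomial growth bounds and a coercivity condition
coupling the drift, the sensor and the weight. We give a short, self-contained
proof under the same assumptions. One differential inequality, needed only for
$C^1$ curves, yields existence, uniqueness, the energy estimate, nonnegativity
and local Lipschitz dependence on the path. One explicit test function shows
that the mass stays positive, with a lower bound that is uniform over bounded
sets of paths. No parabolic existence theorem, time discretization, Harnack
inequality or strong maximum principle is used. The corresponding results for
the stochastic DMZ and Kushner--Stratonovich equations follow by It\^o's
formula. We also correct a misprinted exponent in the original energy estimate.
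\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a signal $X$ in $\R^n$ and an observation $Y$ in $\R^m$ governed by
\begin{equation}\label{eq:model}
 dX_t=f(X_t)\,dt+dB_t,\qquad dY_t=h(X_t)\,dt+d\tilde B_t,\qquad
 Y_0=0,\quad t\in[0,T].
\end{equation}
Here $f\in C^1(\R^n;\R^n)$, $h\in C^2(\R^n;\R^m)$, and $X_0$ and the standard
Brownian motions $B,\tilde B$ are independent. Write
$L=\frac12\Delta+f\cdot\nabla$, and write $z(\varphi)=\int z\varphi\,dx$ for
functions $z,\varphi$ on $\R^n$. The equation for the conditional density
$\pi_t$ of the signal is the Kushner--Stratonovich equation
\begin{equation}\label{eq:ks}
 d\pi_t(\varphi)=\pi_t(L\varphi)\,dt
 +\big[\pi_t(h\varphi)-\pi_t(h)\pi_t(\varphi)\big]\cdot
 \big[dY_t-\pi_t(h)\,dt\big],
\end{equation}
and its unnormalized counterpart is the DMZ equation
\begin{equation}\label{eq:dmz}
 d\sigma_t(\varphi)=\sigma_t(L\varphi)\,dt+\sigma_t(h\varphi)\cdot dY_t;
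\end{equation}
see \cite{BC}. The substitution $u(t)=e^{-Y_t\cdot h}\sigma_t$ of Clark
\cite{Clark} and Davis \cite{Davis} leads to the \emph{robust} DMZ equation
\begin{equation}\label{eq:rdmz}
 \partial_tu=\tfrac12\Delta u+b_{Y_t}\cdot\nabla u+P_{Y_t}u,\qquad u(0)=u_0,
\end{equation}
where, for $y\in\R^m$ and $g=y\cdot h$,
\begin{equation}\label{eq:coeffs}
 b_y=-f+\nabla g,\qquad
 P_y=-\divg f-\tfrac12|h|^2+\tfrac12\Delta g-f\cdot\nabla g
 +\tfrac12|\nabla g|^2 .
\end{equation}

For unbounded $f$ and $h$, Baras, Blankenship and Hopkins \cite{BBH} treated
\eqref{eq:rdmz} in one dimension by exponential transformations, and Yau and Yau
\cite{YY} constructed weak solutions in unweighted Sobolev spaces.
Measure-valued solutions with unbounded sensors are studied in \cite{BKK,XXY},
and the linear detectable case in \cite{NP}. Sun, Zhou and Yau \cite{SZY}
introduced an exponential weight and a single coercivity condition, (A2) below,
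to which both a dissipative drift and an informative sensor can contribute.
Their main result \cite[Theorem~3.1]{SZY} gives existence, uniqueness,
positivity and robustness for \eqref{eq:rdmz}.

Their proof, the only one we know of, begins with a G\aa rding inequality
computed for a general observation path. It obtains a solution from the
Lions--Magenes theorem, proved there by time discretization and weak
compactness. Three energy arguments then bound the solution, its negative part
and the difference of two solutions. Positivity of the mass is taken from the
strong maximum principle for weak solutions, for which the reference is the
Harnack theory of Aronson and Serrin \cite{AS}.

In this paper we prove the same theorem with less, by means of three
observations.
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item The observation is a lower-order perturbation. The bound that is needed
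anyway for robustness reduces the G\aa rding inequality to the case $y=0$,
where it is (A2) after one integration by parts.
\item The energy inequality can be stated for arbitrary curves, with the
residual of the equation on the right. It then suffices to check it on $C^1$
curves, and this one computation gives every assertion except positivity of the
mass.
\item Positivity of the mass needs no pointwise lower bound on $u$. The integral
$\mu(t)$ of $u(t)$ against $\big((R^2-|x|^2)^+\big)^2$ satisfies
$\mu'\ge-K^2\mu$, by completing a square.
\end{enumerate}
Beyond basic facts on weak derivatives and mollification, the proof uses only
the Hahn--Banach and Riesz theorems. It also applies unchanged to bounded Borel
paths, such as sampled observations.

The individual devices are classical, and our contribution is the reduction of
the theorem to them. Deducing existence from an estimate for the adjoint is the
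method of Lions \cite{Lions}; see also \cite{ACE}. Mollification in time is the
usual route to continuity of variational solutions \cite[Ch.~III]{Showalter}.
Testing with a positive part is Stampacchia's truncation method. Arendt, Dier
and Ouhabaz \cite{ADO} and Wachsmuth \cite{Wachsmuth} justify it through a
chain rule obtained from smooth curves by weak limits; we take the limit in the
final inequality and do not need that rule. The function in (3) is a standard
barrier for pointwise maximum principles \cite[Ch.~II]{Lieberman}. We use it as
a test function, in the spirit of the local mass estimates of Herrero and Pierre
\cite{HP}. The spaces, the assumptions and the coefficient bounds in
Section~\ref{sec:framework}, and the plan of Section~\ref{sec:buffered}, come
from \cite{SZY}, but no result of that paper is assumed.

Section~\ref{sec:framework} sets up the variational problem, and
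Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:buffered}
deduces the results on \eqref{eq:ks} and \eqref{eq:dmz}.
Section~\ref{sec:example} shows that a misprinted exponent in
\cite[(3.1)]{SZY} has to be corrected, and Section~\ref{sec:conclusion}
concludes.

\section{Weak solutions of the robust DMZ equation in weighted spaces}
\label{sec:framework}

This section recalls the setting of \cite{SZY} and proves the three bounds on
the bilinear form that we need.

\subsection{The weighted spaces}

Fix $\eta>0$ and $p\ge1$, and put
\[
 \rho=(1+|x|^2)^{1/2},\qquad U=2\eta\rho^{p+1},\qquad w=e^U .
\]
Let $H=L^2(\R^n,w\,dx)$, with inner product $(\cdot,\cdot)$ and norm
$\norm{\cdot}$, and let
\[
 V=\{v\in H:\ |\nabla v|\in H,\ \rho^pv\in H\},\qquad
 \norm{v}_V^2=\norm{\nabla v}^2+\norm{\rho^pv}^2\ge\norm{v}^2 .
\]
Both are separable Hilbert spaces, and $H\subset L^1(\R^n)$ because $1/w$ is
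integrable. The space $C_c^\infty$ is dense in both: multiply by a cutoff
$\chi(x/R)$, whose gradient is $O(1/R)$, and then mollify on a compact set,
where the weights are bounded above and below. Hence $V\subset H\subset V'$,
and the pairing $\dual{\cdot}{\cdot}$ of $V'$ with $V$ extends $(\cdot,\cdot)$.
For functions of time we use
\[
 \cV=L^2(0,T;V),\qquad \cV'=L^2(0,T;V'),\qquad \cW=\{u\in\cV:\ u'\in\cV'\},
\]
and the energy space $\cE=C([0,T];H)\cap\cV$, with
\[
 \norm{u}_{\cE}^2=\sup_{t\in[0,T]}\norm{u(t)}^2
 +\int_0^T\big(\norm{\nabla u(t)}^2+\norm{\rho^pu(t)}^2\big)\,dt .
\]

\subsection{The variational problem}

The assumptions of \cite{SZY} are that, for some constants $C_0,\beta>0$ and
$C_1\ge0$, the following hold on $\R^n$.
\begin{enumerate}[label=(A\arabic*)]
\item $|f|,|h|\le C_0\rho^p$, \quad $|\nabla f|,|\nabla h|\le C_0\rho^{p-1}$,
\quad $|\Delta h|\le C_0\rho^{2p-1}$.
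\item $Q:=-\frac12\divg f-\frac12|h|^2+\frac12f\cdot\nabla U
+\frac14|\nabla U|^2+\frac14\Delta U\le C_1-\beta\rho^{2p}$.
\end{enumerate}
For $y\in\R^m$ and $u,v\in V$, define
\begin{equation}\label{eq:form}
 a_y(u,v)=\dual{A_yu}{v}=\dual{A_y^*v}{u}
 =\int\Big(\tfrac12\nabla u\cdot\nabla(vw)
 -(b_y\cdot\nabla u+P_yu)\,vw\Big)dx .
\end{equation}
Fix $M>0$. Constants denoted by $C$ may change from line to line and depend only
on $M$, $T$, $n$, $m$, $\eta$, $p$ and the constants in (A1) and (A2).

\begin{lemma}\label{lem:form}
Assume \textup{(A1)} and \textup{(A2)}. There are $C,\alpha,\lambda>0$ such
that, for $|y|,|\bar y|\le M$ and $v\in V$,
\[
 \norm{A_y}_{V\to V'}\le C,\qquad
 \norm{A_y-A_{\bar y}}_{V\to V'}\le C|y-\bar y|,\qquad
 a_y(v,v)\ge\alpha\norm{v}_V^2-\lambda\norm{v}^2 .
\]
\end{lemma}

\begin{proof}
The first bound holds because $|\nabla U|+|b_y|\le C\rho^p$ and
$|P_y|\le C\rho^{2p}$. Assumption (A1) also gives
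$|b_y-b_{\bar y}|\le C|y-\bar y|\rho^{p-1}$ and
$|P_y-P_{\bar y}|\le C|y-\bar y|\rho^{2p-1}$, so
\begin{equation}\label{eq:perturb}
 |a_y(u,v)-a_{\bar y}(u,v)|\le C|y-\bar y|\,\norm{u}_V\norm{\rho^{p-1}v},
\end{equation}
which contains the second bound. For $y=0$ and $v\in C_c^\infty$, integration by
parts gives
\begin{align*}
 a_0(v,v)&=\tfrac12\norm{\nabla v}^2
 +\int\Big(\big(\tfrac14\nabla U+\tfrac12f\big)\cdot\nabla(v^2)-P_0v^2\Big)w\,dx\\
 &=\tfrac12\norm{\nabla v}^2-\int Qv^2w\,dx
 \ \ge\ 2\alpha\norm{v}_V^2-C_1\norm{v}^2,
\end{align*}
where $2\alpha=\min(\frac12,\beta)$. The inequality extends to $V$ by density.
Since $\rho^{p-1}\le\varepsilon\rho^p+\varepsilon^{1-p}$ for every
$\varepsilon>0$, \eqref{eq:perturb} and Young's inequality give
$|a_y(v,v)-a_0(v,v)|\le\alpha\norm{v}_V^2+C\norm{v}^2$. The third bound follows.
\end{proof}

\begin{definition}[Weighted variational solution]
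Let $Y:[0,T]\to\R^m$ be bounded and Borel. A \emph{weighted variational
solution} of \eqref{eq:rdmz} is a function $u\in\cW\cap C([0,T];H)$ with
$u(0)=u_0$ and $u'(t)+A_{Y_t}u(t)=0$ in $V'$ for almost every $t$.
\end{definition}

For continuous $Y$ this is \cite[Definition~2.3]{SZY}. The weight disappears
when we test with $\varphi/w$. If $u\in V$, and $\varphi\in C_c^1$ has a
Lipschitz gradient, then integration by parts in \eqref{eq:form} gives
\begin{equation}\label{eq:G}
 -a_y(u,\varphi/w)=\int u\,G_y\varphi\,dx,\qquad
 G_y\varphi:=\tfrac12\Delta\varphi-b_y\cdot\nabla\varphi
 +(P_y-\divg b_y)\varphi .
\end{equation}

\section{Well-posedness of the robust DMZ equation}\label{sec:main}

We can now state and prove the main theorem.

\begin{theorem}[Well-posedness]\label{thm:main}
Let $\eta>0$, $p\ge1$ and $M>0$. Assume \textup{(A1)} and \textup{(A2)}, and let
$u_0\in H$. The following hold for all Borel paths $Y,\bar Y:[0,T]\to\R^m$
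bounded by $M$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Equation \eqref{eq:rdmz} has exactly one weighted variational solution
$u^Y$, and
\[
 \norm{u^Y}_{\cE}\le C\norm{u_0}.
\]
\item If $u_0\ge0$ a.e.\ and $\int u_0\,dx=1$, then for every $t\in[0,T]$ we
have $u^Y(t)\ge0$ a.e.\ and $\int u^Y(t)\,dx\ge c$. The constant $c>0$ may
depend on $u_0$ and $M$, but not on $t$ or $Y$.
\item The solution depends on the path in a Lipschitz way:
\[
 \norm{u^Y-u^{\bar Y}}_{\cE}\le C\norm{u_0}\sup_{t\in[0,T]}|Y_t-\bar Y_t| .
\]
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~3.1]{SZY}, with one necessary correction. The energy
estimate \cite[(3.1)]{SZY} is printed with the factor $(1+|x|^2)^p$, whereas its
derivation \cite[(3.6)]{SZY} has $(1+|x|^2)^{p/2}=\rho^p$, as in (i).
Example~\ref{ex:exponent} shows that the printed version is false.

The proof rests on the following inequalities, in which $u$ need not solve any
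equation. We write $v^+=\max(v,0)$.

\begin{lemma}\label{lem:key}
Assume \textup{(A1)} and \textup{(A2)}, and let $Y$ be a Borel path bounded by
$M$. Every $u\in\cW$ has a representative in $C([0,T];H)$, and with
$F=u'+A_{Y_t}u$,
\begin{align}
 \norm{u}_{\cE}&\le C\big(\norm{u(0)}+\norm{F}_{\cV'}\big),\label{eq:key}\\
 \sup_{t\in[0,T]}\norm{u(t)^+}&\le C\big(\norm{u(0)^+}+\norm{F}_{\cV'}\big).
 \label{eq:keyplus}
\end{align}
The same holds with $A^*_{Y_t}$ in place of $A_{Y_t}$.
\end{lemma}

\begin{proof}
First let $u\in C^1([0,T];V)$, and let $z$ be either $u$ or $u^+$. The functions
$r^2$ and $(r^+)^2$ have the Lipschitz derivatives $2r$ and $2r^+$, so
$\frac{d}{dt}\norm{z}^2=2(u',z)$. Since
$\nabla u^+=\mathbf 1_{\{u>0\}}\nabla u$ \cite[Lemma~7.6]{GT}, we have
$z(t)\in V$ and $a_y(u,z)=a_y(z,u)=a_y(z,z)$. Thus, for $A$ and $A^*$ alike,
Lemma~\ref{lem:form} gives
\begin{equation}\label{eq:diff}
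 \frac{d}{dt}\norm{z}^2=2\dual{F}{z}-2a_{Y_t}(z,z)
 \le\alpha^{-1}\norm{F}_{V'}^2-\alpha\norm{z}_V^2+2\lambda\norm{z}^2 .
\end{equation}
Multiplying by $e^{-2\lambda t}$ and integrating proves \eqref{eq:key} and
\eqref{eq:keyplus} for such $u$.

A general $u\in\cW$ is absolutely continuous in $V'$. Reflect it evenly across
$t=0$ and $t=T$, and mollify in time. This gives $u_k\in C^1([0,T];V)$ with
$u_k\to u$ in $\cV$ and $u_k'\to u'$ in $\cV'$. For $v=u_k-u_l$, integrate
$\frac{d}{dt}\norm{v}^2=2\dual{v'}{v}$ from a time where $\norm{v}$ is smallest
to get
\[
 \sup_t\norm{v(t)}^2\le T^{-1}\norm{v}_{\cV}^2+2\norm{v'}_{\cV'}\norm{v}_{\cV}.
\]
So $u_k$ converges in $C([0,T];H)$ as well, and both sides of \eqref{eq:key} and
\eqref{eq:keyplus} pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Uniqueness and the estimate are \eqref{eq:key} with $F=0$. For existence,
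take $\phi\in C^1([0,T];V)$ with $\phi(T)=0$, and put
$\Lambda\phi=-\phi'+A_{Y_t}^*\phi$. The adjoint version of \eqref{eq:key},
applied to the curve $\phi(T-t)$ and the path $Y_{T-t}$, gives
$\norm{\phi(0)}\le C\norm{\Lambda\phi}_{\cV'}$. Hence
$\Lambda\phi\mapsto(u_0,\phi(0))$ is a well-defined bounded linear functional on
a subspace of $\cV'$. By the Hahn--Banach and Riesz theorems there is $u\in\cV$
with
\[
 \int_0^T\dual{\Lambda\phi}{u}\,dt=(u_0,\phi(0))\qquad\text{for all such }\phi .
\]
Choose $\phi(t)=\int_t^T\psi(s)\,ds$ with $\psi\in C([0,T];V)$. Fubini's theorem
turns this identity into
\[
 \int_0^T\Big\langle u(t)-u_0+\int_0^tA_{Y_s}u(s)\,ds,\ \psi(t)\Big\rangle dt=0 .
\]
Thus $u(t)=u_0-\int_0^tA_{Y_s}u(s)\,ds$ in $V'$ for almost every $t$. So
$u\in\cW$, and its continuous representative is a solution.

(ii) Write $u=u^Y$. Inequality \eqref{eq:keyplus} for $-u$ gives $u(t)\ge0$ for
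every $t$. Choose $R$ with $\int_{|x|<R}u_0\,dx>0$, and set
\[
 q=R^2-|x|^2,\qquad \varphi=(q^+)^2,\qquad
 \mu(t)=\int u(t)\varphi\,dx=(u(t),\varphi/w).
\]
Then $\varphi\in C_c^1$ has a Lipschitz gradient, $\mu$ is absolutely
continuous, and $\mu(0)>0$. For $|x|<R$ we have $\nabla\varphi=-4qx$ and
$\frac12\Delta\varphi=4R^2-(2n+4)q$, so
\[
 G_y\varphi=4R^2-q\,\big[2n+4-4b_y\cdot x-(P_y-\divg b_y)q\big].
\]
The bracket is continuous in $(x,y)$, so for some $K$ it is at most $4RK$
whenever $|x|\le R$ and $|y|\le M$. Therefore
\[
 G_y\varphi\ge4R^2-4RKq=(2R-Kq)^2-K^2q^2\ge-K^2\varphi\qquad\text{for }|x|<R,
\]
while $G_y\varphi=\varphi=0$ for $|x|>R$. Since $u\ge0$, \eqref{eq:G} gives
$\mu'=\int u\,G_{Y_t}\varphi\,dx\ge-K^2\mu$ almost everywhere. As
$\varphi\le R^4$, we conclude that
\[
 \int u(t)\,dx\ge R^{-4}\mu(t)\ge R^{-4}e^{-K^2T}\mu(0)=:c>0 .
\]

(iii) The difference $v=u^Y-u^{\bar Y}$ satisfies $v(0)=0$ and
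$v'+A_{Y_t}v=(A_{\bar Y_t}-A_{Y_t})u^{\bar Y}$. By Lemma~\ref{lem:form} and (i),
the right side has $\cV'$-norm at most $C\norm{u_0}\sup_t|Y_t-\bar Y_t|$. Apply
\eqref{eq:key}.
\end{proof}

\begin{remark}
This proof of (ii) avoids two steps in \cite{SZY} that need repair. There,
$\partial_tu^-\in\cV'$ is inferred from $u\in\cW$, an implication that already
fails for unweighted spaces \cite{Wachsmuth}. Also, a ball is chosen on which
$u_0>0$. No such ball exists if $u_0$ is the normalized indicator of a nowhere
dense compact set of positive measure.
\end{remark}

\section{The DMZ and Kushner--Stratonovich equations in buffered spaces}
\label{sec:buffered}

The proof of the main theorem is complete. We now recover its consequences in
\cite[Section~4]{SZY}. The weight parameter will vary, so we display it as a
subscript.

Let $Y$ be a continuous semimartingale with $Y_0=0$ and
$[Y^i,Y^j]_t=\delta_{ij}t$, for a filtration satisfying the usual conditions.
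The observation in \eqref{eq:model} is such a process. Let $\cP$ be the class of
$C^2$ functions whose derivatives of order $0$, $1$ and $2$ grow at most
polynomially. A \emph{buffered solution} of \eqref{eq:ks} or \eqref{eq:dmz} is
an adapted process with paths in $\cE_{\eta'}$, for some $\eta'>0$, such that
for each $\varphi\in\cP$ the equation holds almost surely on $[0,T]$. For
\eqref{eq:ks} its values must also be probability densities. All integrands are
continuous in $t$, because
\begin{equation}\label{eq:CS}
 |z(\varphi)|\le\norm{z}_{H_{\eta'}}\norm{\varphi\,w_{\eta'}^{-1/2}}_{L^2}.
\end{equation}

\begin{theorem}\label{thm:stoch}
Assume \textup{(A1)} and \textup{(A2)} for some $\eta>0$ and $p\ge1$, and let
$u_0\in H_\eta$. Then $\sigma_t=e^{Y_t\cdot h}u^Y(t)$ is adapted to the
filtration generated by $Y$ and has paths in $\cE_{\eta'}$ for every
$\eta'\in(0,\eta)$. Up to indistinguishability, it is the unique buffered
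solution of \eqref{eq:dmz} starting from $u_0$. If $u_0$ is a probability
density, the same statements hold for $\pi_t=\sigma_t/\sigma_t(1)$ and
\eqref{eq:ks}.
\end{theorem}

The uniqueness theorem of \cite{SZY} assumes (A2) on a whole interval
$(0,\eta^*)$ of parameters. Step~1 below shows that one value suffices.

We use It\^o's formula in Hilbert spaces \cite{Metivier}, in particular the
following product rule. Let $E$ be a separable Hilbert space, and suppose that
$dz=\zeta_0\,dt+\sum_j\zeta_j\,dY^j$ in $E'$ and
$d\psi=\xi_0\,dt+\sum_j\xi_j\,dY^j$ in $E$, with continuous adapted
coefficients. Then
\begin{equation}\label{eq:product}
 d\dual{z}{\psi}=\dual{dz}{\psi}+\dual{z}{d\psi}
 +\sum_{j=1}^m\dual{\zeta_j}{\xi_j}\,dt .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
\emph{Step 1: lowering the weight.} The function $Q_\eta$ in (A2) is convex in
$\eta$, and $Q_0\le C\rho^{p-1}$. For $0<\theta<1$ it follows that
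$Q_{\theta\eta}\le\theta(C_1-\beta\rho^{2p})+C\rho^{p-1}$. So (A2), and with it
Theorem~\ref{thm:main}, holds for every parameter in $(0,\eta]$.

For $0<\eta_2<\eta_1$ and $|y|\le M$, the function
\[
 \rho^pe^{y\cdot h}(w_{\eta_2}/w_{\eta_1})^{1/2}
 \le\rho^p\exp\big(C_0M\rho^p-(\eta_1-\eta_2)\rho^{p+1}\big)
\]
is bounded. The gradients of $e^{y\cdot h}$ in $x$ and in $y$ are
$O(\rho^pe^{y\cdot h})$. Hence multiplication by $e^{y\cdot h}$ is uniformly
bounded from $V_{\eta_1}$ to $V_{\eta_2}$, and is Lipschitz in $y$ as a bounded
operator from $H_{\eta_1}$ to $H_{\eta_2}$. Consequently multiplication by
$e^{\pm Y_t\cdot h}$ maps $\cE_{\eta_1}$ into $\cE_{\eta_2}$.

\emph{Step 2: the gauge transformation.} Let $u$ be adapted with paths in some
$\cE_{\eta'}$, and let $\sigma_t=e^{Y_t\cdot h}u_t$. We claim that
\eqref{eq:dmz} holds for all $\varphi\in C_c^\infty$ if and only if
\begin{equation}\label{eq:weak}
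 du_t(\varphi)=u_t(G_{Y_t}\varphi)\,dt\qquad\text{for all }\varphi\in C_c^\infty.
\end{equation}
Expanding both sides with \eqref{eq:coeffs} shows that
$G_y\varphi=e^{y\cdot h}(L-\frac12|h|^2)(e^{-y\cdot h}\varphi)$. Fix a ball $D$
and let $E=W_0^{2,2}(D)$. A countable subset of $C_c^\infty(D)$ is dense in $E$,
so either equation, if valid, holds as an identity in $E'$. For
$\varphi\in C_c^\infty(D)$, the processes
$\varphi_t^\pm=e^{\pm Y_t\cdot h}\varphi$ are smooth $E$-valued functions of
$Y_t$, and
$d\varphi_t^\pm=\frac12|h|^2\varphi_t^\pm\,dt\pm\varphi_t^\pm h\cdot dY_t$.
If \eqref{eq:weak} holds, then \eqref{eq:product} gives
\[
 d\sigma_t(\varphi)=d\big[u_t(\varphi_t^+)\big]
 =u_t\big((G_{Y_t}+\tfrac12|h|^2)\varphi_t^+\big)dt+u_t(h\varphi_t^+)\cdot dY_t,
\]
which is \eqref{eq:dmz}. If \eqref{eq:dmz} holds, the $dY$ terms in
\eqref{eq:product} cancel and
\[
 du_t(\varphi)=d\big[\sigma_t(\varphi_t^-)\big]
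 =\sigma_t\big((L+\tfrac12|h|^2-|h|^2)\varphi_t^-\big)dt
 =u_t(G_{Y_t}\varphi)\,dt .
\]

\emph{Step 3: the DMZ equation.} By Theorem~\ref{thm:main} on $[0,t]$, $u^Y(t)$
is a continuous function of $Y|_{[0,t]}$, and so it is adapted. It satisfies
\eqref{eq:weak} by \eqref{eq:G}. Steps 1 and 2 give the regularity of $\sigma$,
and \eqref{eq:dmz} for $\varphi\in C_c^\infty$. For $\varphi\in\cP$, cutting off
and mollifying gives $\varphi_k\in C_c^\infty$ that converge pointwise to
$\varphi$ with two derivatives, under a common polynomial bound. By
\eqref{eq:CS}, $\sigma_t(\varphi_k)$, $\sigma_t(L\varphi_k)$ and
$\sigma_t(h\varphi_k)$ converge uniformly in $t$ almost surely. So
\eqref{eq:dmz} passes to the limit in probability.

Given two buffered solutions starting from $u_0$, multiply both by
$e^{-Y_t\cdot h}$. The products lie in $\cE_{\eta'}$ for some common
$\eta'<\eta$ and satisfy \eqref{eq:weak}. Apply \eqref{eq:G} to countably many
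$\varphi\in C_c^\infty$ for which the functions $\varphi/w_{\eta'}$ are dense in
$V_{\eta'}$. Almost surely, each product then satisfies
$u(t)=u_0-\int_0^tA_{Y_s}u(s)\,ds$ in $V_{\eta'}'$. They coincide by
Theorem~\ref{thm:main}(i) with parameter $\eta'$.

\emph{Step 4: the Kushner--Stratonovich equation.} By
Theorem~\ref{thm:main}(ii), $\sigma_t\ge0$ and the continuous process
$\sigma_t(1)$ is strictly positive. It\^o's formula for
$\sigma_t(\varphi)/\sigma_t(1)$ gives \eqref{eq:ks}. Conversely, let $\tilde\pi$
be a buffered solution of \eqref{eq:ks} starting from $u_0$, and let $Z>0$ solve
$dZ_t=Z_t\tilde\pi_t(h)\cdot dY_t$ with $Z_0=1$. The scalar product rule shows
that $Z\tilde\pi$ is a buffered solution of \eqref{eq:dmz}, so
$Z\tilde\pi=\sigma$. Integrating in $x$ gives $Z_t=\sigma_t(1)$, and hence
$\tilde\pi=\pi$.
\end{proof}

\section{The exponent in the energy estimate: a counterexample}
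\label{sec:example}

The following example shows that $\rho^p$ cannot in general be replaced by
$\rho^{2p}=(1+|x|^2)^p$ in Theorem~\ref{thm:main}(i).

\begin{example}[Linear sensor without drift]\label{ex:exponent}
Take $n=m=p=1$, $f=0$, $h(x)=x$, $\eta=\frac14$ and $Y\equiv0$. Then (A1) holds,
and so does (A2), since $Q=\frac12-\frac14\rho^2$. Equation \eqref{eq:rdmz}
reads $\partial_tu=\frac12\partial_x^2u-\frac12x^2u$. For each $k>0$ it has the
solution
\[
 u(t,x)=\exp\big(-\tfrac12x^2+\kappa x-\tfrac14\kappa^2-\tfrac12t\big),
 \qquad \kappa=ke^{-t}.
\]
Here $u^2w=\exp\big(-\frac12(x-2\kappa)^2+\frac32\kappa^2-t+\frac12\big)$ is a
multiple of a Gaussian density with mean $2\kappa$. So $u$ is a weighted
variational solution, and by Jensen's inequality
\[
 \norm{\rho^2u(t)}^2\ge(2\kappa)^4\norm{u(t)}^2
 =16\kappa^4e^{\frac32(\kappa^2-k^2)-t}\norm{u(0)}^2 .
\]
Let $k\ge\max(2,T^{-1/2})$. For $t\le k^{-2}$ we have
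$\kappa^2\ge k^2-2\ge k^2/2$, and therefore
\[
 \int_0^T\norm{\rho^2u(t)}^2\,dt\ge4e^{-4}k^2\norm{u(0)}^2 .
\]
As $k$ is arbitrary, the left side is not bounded by a fixed multiple of
$\norm{u(0)}^2$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Under (A1) and (A2), the well-posedness theorem of Sun, Zhou and Yau comes down
to two differential inequalities. The first, \eqref{eq:diff}, gives uniqueness,
the energy estimate, nonnegativity and robustness, and gives existence when it
is applied backward in time. The second, $\mu'\ge-K^2\mu$, keeps the mass
positive and uses only local bounds on the coefficients.

\end{document}
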